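\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal A}
\newcommand{\At}{\widetilde{\mathcal A}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ma}{M_{\boldsymbol\alpha}}
\newcommand{\KL}{\mathrm{KL}}

\title{Approximating Multi-Dimensional HITS and Nonnegative Tensor Singular Values in Fully Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Dimensional HITS ranks the nodes, layers and time stamps of a network through a nonlinear Perron vector of its adjacency tensor. It is well defined on every nonempty network when the homogeneity matrix of its exponents has spectral radius $\rho<1$. We show that it can be approximated under arbitrary edge insertions and deletions without being recomputed. Fix the order of the tensor and the exponents, and let $N$ bound the size of the network, the number of updates and the ratio between weights. For $\rho<1$ we give a deterministic data structure with $O(\log^3N)$ amortized update time. Randomized queries, in expected time polynomial in $\log N$ and $1/\eps$, return the dominant singular value within a factor $1\pm\eps$ and give access to the scores, normalized as probability distributions, with $\ell^1$ error $\eps$. The critical case $\rho=1$ includes the spectral radius of uniform hypergraphs. There, for fixed $\eps$, we maintain the singular value within a factor $1\pm\eps$ in amortized time $\exp(O((\log\log N)^3))$, with high probability and against adaptive updates. Under the online matrix-vector conjecture, entrywise relative accuracy of the scores cannot be achieved in subpolynomial time.
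\end{abstract}

\section{Introduction}

A centrality measure turns a table of relations into a ranking of the objects that take part in them. When each relation has several attributes, the table is a tensor. A citation, for instance, involves two authors, two journals and a year. Arrigo and Tudisco \cite{AT} extended Kleinberg's HITS \cite{K} to such data. Their model, \emph{Multi-Dimensional HITS} (MD-HITS), scores all attributes at once through mutually reinforcing equations, the $s$-th of which is damped by an exponent $\alpha_s$. They proved that the scores exist and are unique on every nonempty network, connected or not, if a small matrix $\Ma$ built from the exponents satisfies $\rho(\Ma)<1$. The scores are then the dominant singular vectors of the adjacency tensor for certain $\ell^p$ norms.

Independence from connectivity makes this a natural model for networks that change. However, time enters \cite{AT} as one index of a tensor that is given in full. When a new citation arrives, or an old one leaves the observation window, the power iteration has to sweep the whole tensor again. Propagating the change locally does not remove the difficulty. One heavy edge can multiply the score of a node with very many neighbours, and the next update can undo it. Moreover, the equations are nonlinear, so that neither low-rank update formulas nor expansions in walks are available.

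In this paper we show that the sweep can be avoided throughout the range $\rho(\Ma)\le1$. The order of the tensor and the exponents are arbitrary but fixed, and $N$ bounds the size of the network, the number of updates and the ratio between weights. Nothing is assumed about connectivity, degrees or spectral gaps.
\begin{itemize}
\item For $\rho(\Ma)<1$, insertions and deletions take $O(\log^3N)$ amortized time. Queries for the dominant singular value and for individual scores take expected time $(\eps^{-1}\log N)^{O(1)}$. The error of the scores is measured in $\ell^1$, after a normalization that preserves the ranking (Theorem~\ref{thm:sub}).
\item For $\rho(\Ma)=1$ there is no contraction, and the scores need not be unique. We maintain the dominant singular value within a factor $1\pm\eps$, with high probability, in amortized time $\exp(O((\log\log N)^3))$ for fixed $\eps$. Nearly optimal singular vectors can also be read, provided that later updates do not depend on what is read (Theorem~\ref{thm:crit}).
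\item For $\rho(\Ma)<1$, under the online matrix-vector conjecture, it takes time $N^{\Omega(1)}$ per operation to compare two arbitrary scores, even if they differ by a factor two (Theorem~\ref{thm:lower}). Thus some normwise notion of error is necessary.
\end{itemize}

Both algorithms split the edges by age into logarithmically many batches. The centrality of a union is not determined by the centralities of its parts, and the work lies in recovering it. For $\rho(\Ma)<1$ we prove that, after trimming edges of small total importance, the solutions of the separate batches form an entrywise approximate solution for the whole network. From such a start one can sample exactly from the power iterates without computing them. For $\rho(\Ma)=1$ we use a sampled power method that periodically forgets everything outside one batch. An entropy argument shows that, for some batch, its growth rate is almost unaffected.

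Earlier work is discussed in \S\ref{sec:related}, and \S\ref{sec:model} sets up the model. The two algorithms occupy \S\ref{sec:sub} and \S\ref{sec:crit}. In \S\ref{sec:limits} we apply them to hypergraphs and matrix norms and prove the lower bound.

\subsection{Related work}\label{sec:related}

Tensor singular values for $\ell^p$ norms were defined by Lim \cite{Lim}. Their Perron--Frobenius theory is developed in \cite{FGH,GTH}, and it underlies both MD-HITS and Benson's $H$-eigenvector centrality of hypergraphs \cite{Ben}. For matrices, the problem is that of computing the $p\to q$ norm of a nonnegative matrix with $p\ge q$. Boyd's power method \cite{Boyd} does so in polynomial time \cite{BV}. For a matrix with $m$ nonzero entries, Objois and Vladu \cite{OV} obtain time $\widetilde O(m/\eps)$, and Pirazzini and Spielman \cite{PS} obtain $\widetilde O(m^{3/2}\log(1/\eps))$. These algorithms are static.

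Dynamic eigenvalue algorithms have been developed for the linear problem. Dynamic matrix inversion \cite{BNS} gives polynomial update times. Adil and Saranurak \cite{AS} achieve polylogarithmic time per nonzero entry of the update for positive semidefinite matrices, under decreasing and nonadaptive updates. Jayaram et al.\ \cite{JLMOS} show that explicit entrywise approximations of PageRank are expensive to maintain, and Banihashem et al.\ \cite{BHJLM} study dynamic nonlinear propagation in graph neural networks. Densest subgraph problems optimize a quotient like ours over indicator vectors only. They have fully dynamic $(1+\eps)$-approximations on unweighted graphs \cite{SW,LQ}, and dense subtensors of changing tensors are studied in \cite{SHKF}. We know of no earlier publication that approximates $\ell^p$ singular values within $1+\eps$ in subpolynomial time per insertion or deletion, either for tensors of order at least three or for matrices with nonlinear exponents.

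We borrow several tools. The batches are those of Bentley and Saxe \cite{BS}, and paying for deletions with monotone labels goes back to Even and Shiloach \cite{ES}. In \S\ref{sec:sub} we use a Bernoulli factory \cite{KO} for fractional powers, in the form given by Mendo \cite{Men}; factories are combined with rejection sampling in \cite{DHKN}. In \S\ref{sec:crit}, the local evaluation resembles sparse sampling for Markov decision processes \cite{KMN}. The analysis is inspired by the duality between multilinear and entropy inequalities \cite{CC}, and adaptive updates are handled by sketch switching \cite{BJWY}.

\section{The model}\label{sec:model}

Let $d\ge2$, and let $V$ be the union of disjoint finite sets $V_1,\dots,V_d$, whose elements we call \emph{vertices}. A network is a set $E$ of \emph{edges} $e=(e_1,\dots,e_d)\in V_1\times\dots\times V_d$ with weights $\A_e>0$. These are the nonzero entries of the adjacency tensor $\A$. We write $v\in e$ if $v=e_s$ for some $s$. A temporal multilayer network has $d=5$, with two copies of the nodes, two copies of the layers, and the time stamps. Inequalities, powers and logarithms of vectors are entrywise.

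\subsection{Multi-Dimensional HITS}

For $x\in\RR_+^V$ with blocks $x_1,\dots,x_d$, and for $v\in V_s$, put
\[
f_s(x)_v=\sum_{e\ni v}\A_e\prod_{t\ne s}x_{e_t}.
\]
Given exponents $\alpha_1,\dots,\alpha_d>0$, the MD-HITS centrality is a vector $c\ge0$, positive exactly on the non-isolated vertices, such that
\begin{equation}\label{eq:hits}
f_s(c)^{\alpha_s}=\lambda_sc_s,\qquad s=1,\dots,d,
\end{equation}
for some $\lambda_s>0$. The matrix $\Ma$ has zero diagonal, and $(\Ma)_{st}=\alpha_t$ for $s\ne t$. Set
\[
\theta_s=\frac{\alpha_s}{1+\alpha_s},\qquad p_s=\frac1{\theta_s},\qquad \Theta=\sum_s\theta_s,\qquad\theta_{\min}=\min_s\theta_s .
\]
The positive vector $\beta_s=1-\theta_s$ satisfies $\Ma\beta=\beta+(\Theta-1)\one$. By the Collatz--Wielandt bounds, $\rho(\Ma)-1$ has the same sign as $\Theta-1$.

Each block of $c$ can be rescaled freely. In \cite{AT} its largest entry is set to one. We use instead the \emph{shares}
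\[
\pi(v)=c_v^{p_s}\Big/\sum_{w\in V_s}c_w^{p_s},\qquad v\in V_s .
\]
They form a probability distribution on each $V_s$, and they order $V_s$ as $c_s$ does. Since $|a^{1/p}-b^{1/p}|^p\le|a-b|$, an $\ell^1$ approximation of the shares gives an $\ell^{p_s}$ approximation of $c_s/\|c_s\|_{p_s}$.

\subsection{Relation with tensor singular values}

The dominant singular value of $\A$ is the maximum of the \emph{Rayleigh quotient},
\[
\sigma(\A)=\max_{x\ge0,\ x_s\neq0}\ \frac{\sum_e\A_e\prod_sx_{e_s}}{\prod_s\|x_s\|_{p_s}} .
\]
It lies between the largest weight and the sum of the weights. For $H\subseteq E$ we write $\sigma(H)$ for the singular value of the subnetwork $H$.

It is convenient to move the unknowns from the vertices to the edges. For a positive vector $m\in\RR^E$ of \emph{masses}, put
\[
m(v)=\sum_{e\ni v}m_e,\qquad |m|=\sum_em_e,\qquad G_\A(m)_e=\A_e\prod_sm(e_s)^{\theta_s}.
\]

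\begin{lemma}\label{lem:mass}
Let $\Theta<1$ and $E\ne\emptyset$.
\begin{enumerate}
\item[(i)] $G_\A$ contracts the distance $\|\log m-\log m'\|_\infty$ by the factor $\Theta$, and has a unique positive fixed point $m^\A$. If $m\le G_\A(m)$ then $m\le m^\A$. If $G_\A(m)\le m$ then $m^\A\le m$.
\item[(ii)] $\pi(v)=m^\A(v)/|m^\A|$ and $\sigma(\A)=|m^\A|^{1-\Theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map is order-preserving and homogeneous of degree $\Theta$, which gives the contraction. In the two comparisons, the iterates of $m$ converge monotonically to $m^\A$.

The vector with entries $m^\A(v)^{\theta_s}$, $v\in V_s$, solves \eqref{eq:hits} with $\lambda_s=1$. Conversely, let $c$ be a solution and $m_e=\A_e\prod_sc_{e_s}$. Then $m(v)=\lambda_s^{1/\alpha_s}c_v^{p_s}$ for $v\in V_s$. So $G_\A(m)$ is a multiple of $m$, and hence $m$ is a multiple of $m^\A$. This gives the formula for $\pi$. Finally, for $m=m^\A$ and $\|x_s\|_{p_s}=1$, H\"older's inequality yields
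\[
\sum_e\A_e\prod_sx_{e_s}=\sum_em_e^{1-\Theta}\prod_s\Big(\frac{m_e\,x_{e_s}^{p_s}}{m(e_s)}\Big)^{\theta_s}\le|m|^{1-\Theta},
\]
with equality for $x_v=\pi(v)^{\theta_s}$.
\end{proof}

\subsection{Fully dynamic networks}

The network is initially empty. An \emph{update} inserts an edge with a weight in $[1,N]$ or deletes an edge. A weight is changed by two updates, and a reinserted edge counts as a new one. The known number $N\ge16$ also bounds $|V|$ and the number of updates. We put $\ell=\lceil\log_2N\rceil+1$.

Arithmetic, comparisons, $\exp$ and $\log$ on real numbers, and uniform random draws, have unit cost. ``With high probability'' means with probability at least $1-N^{-b}$, for any prescribed constant $b$. Implied constants, including those in exponents, depend only on $d$, $\boldsymbol\alpha$ and $b$.

Suppose that $i=2^{a_1}+\dots+2^{a_k}$ insertions have been made, where $a_1>\dots>a_k$, so that $k\le\ell$. The \emph{batch} $E_1$ consists of the surviving edges among the first $2^{a_1}$ inserted, $E_2$ of those among the next $2^{a_2}$, and so on. We call $2^{a_j}$ the \emph{capacity} of $E_j$. Each insertion creates one batch, which absorbs some of the newest ones. We use three immediate facts:
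\begin{itemize}
\item the batches created during the first $i$ insertions have total capacity $O(i\ell)$;
\item while $E_j$ exists, $E_1,\dots,E_j$ change only by losing edges;
\item at any time, the batches newer than $E_j$ have smaller total capacity than $E_j$.
\end{itemize}

\section{The algorithm for $\rho(\Ma)<1$}\label{sec:sub}

\begin{theorem}\label{thm:sub}
Let $\rho(\Ma)<1$. There is a deterministic data structure with $O(\ell^3)$ amortized update time and the following property. Whenever $E\neq\emptyset$, its state determines, for every $\eps\in(0,1)$, probability distributions $\tilde\pi$ on $V_1,\dots,V_d$ that have the same zeros as $\pi$ and satisfy
\[
\sum_{v\in V_s}|\tilde\pi(v)-\pi(v)|\le\eps,\qquad s=1,\dots,d .
\]
Each of the following queries takes expected time $(\ell/\eps)^{O(1)}$:
\begin{enumerate}
\item[(a)] draw a vertex of $V_s$ with law $\tilde\pi$;
\item[(b)] given $v$, compute $\tilde\pi(v)$ within a factor $1\pm\eps$, with high probability;
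\item[(c)] compute $\sigma(\A)$ within a factor $1\pm\eps$, with high probability.
\end{enumerate}
\end{theorem}

Queries use fresh randomness and leave the state unchanged, so the updates may depend on earlier answers. With high probability, $O(\eps^{-1}\ell)$ queries of type (a) find every vertex whose share is at least $2\eps$.

\subsection{Processing the updates}

We solve each batch separately, up to a constant factor. Write $m_j(v)=\sum_{e\in E_j,\,e\ni v}m_e$. Let $*$ be a formal vertex that belongs to every edge, so that $m(*)=|m|$.

\begin{lemma}\label{lem:update}
In $O(\ell^3)$ amortized time per update, one can deterministically maintain masses $m>0$ such that
\begin{equation}\label{eq:batch}
\tfrac12m_e\le\A_e\prod_sm_j(e_s)^{\theta_s}\le m_e\qquad\text{for all $j$ and all }e\in E_j .
\end{equation}
For $v\in V\cup\{*\}$, it takes time $O(\ell)$ to read $m(v)$ and, if $m(v)>0$, to draw $e\ni v$ with probability $m_e/m(v)$.
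\end{lemma}

\begin{proof}
Each batch $E_j$ keeps its own label $u_v$ for each of its vertices, and sets $m_e=\A_e\prod_su_{e_s}^{\theta_s}$. When the batch is created, all labels equal $N^{2/(1-\Theta)}$, so that $m_j(v)\le u_v$. As long as some vertex has $0<m_j(v)\le u_v/2$, we halve $u_v$ and correct the masses of its edges in $E_j$. Halvings and deletions preserve the inequalities $m_j(v)\le u_v$. When no halving is possible, \eqref{eq:batch} holds.

If $v$ has the least label among the non-isolated vertices of $E_j$, then $u_v\ge m_j(v)\ge u_v^\Theta$, whence $u_v\ge1$. Thus each label is halved $O(\ell)$ times, and each mass changes $O(\ell)$ times during the life of a batch. For each $v\in V\cup\{*\}$ we store the masses of the edges at $v$ in a balanced tree with partial sums. A change of mass costs $O(\ell)$, so a batch of capacity $n$ costs $O(n\ell^2)$ in total.
\end{proof}

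\subsection{Trimming the tensor}

By \eqref{eq:batch} we have $G_\A(m)\ge m/2$. There is no comparable upper bound, because one batch can greatly raise the importance of an edge in another. We enforce a bound by lowering weights. For $\delta\in(0,1)$ put
\[
\zeta=2^{1/(1-\Theta)},\qquad R=\zeta\,(\ell/\delta)^{\Theta/(1-\Theta)},\qquad
\At_e=\min\Big\{\A_e,\ \frac{R\,m_e}{\prod_sm(e_s)^{\theta_s}}\Big\}.
\]
The tensor $\At$ is never stored. Any of its entries can be computed in time $O(\ell)$, and
\begin{equation}\label{eq:start}
m/2\le G_{\At}(m)\le R\,m .
\end{equation}
The next lemma shows that trimming has little effect on the centrality.

\begin{lemma}\label{lem:trim}
We have $\|m^\A-m^{\At}\|_1\le\delta\,|m^\A|/(1-\Theta)$.
\end{lemma}

\begin{proof}
Let $Z=|m^\A|$. Since $G_\A(m/\zeta)\ge\zeta^{-\Theta}m/2=m/\zeta$, Lemma~\ref{lem:mass} gives $m^\A\ge m/\zeta$. Hence every trimmed edge, that is, every edge with $\At_e<\A_e$, satisfies
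\begin{equation}\label{eq:gain}
m^\A_e\ge G_\A(m/\zeta)_e\ge R\,m_e/\zeta .
\end{equation}
Let $S$ be the set of trimmed edges in one batch $E_j$. Suppose that $S\neq\emptyset$, and let $z=\sum_{e\in S}m_e^\A$. For the subnetwork $S$, the restriction of $m$ dominates its image under $G$, by \eqref{eq:batch}. Lemma~\ref{lem:mass} and \eqref{eq:gain} therefore give
\[
\sigma(S)\le\Big(\sum_{e\in S}m_e\Big)^{1-\Theta}\le(\zeta z/R)^{1-\Theta}.
\]
On the other hand, the vector $x_v=m^\A(v)^{\theta_s}$ has Rayleigh quotient $z/Z^\Theta$ for $S$. Comparing the two bounds, we find
\[
z/Z\le(\zeta/R)^{(1-\Theta)/\Theta}=\delta/\ell .
\]
There are at most $\ell$ batches, so the trimmed edges have total $m^\A$-mass at most $\delta Z$. The same vector $x$ now shows that $\sigma(\At)\ge(1-\delta)Z^{1-\Theta}$. Therefore
\[
|m^{\At}|\ge(1-\delta)^{1/(1-\Theta)}Z\ge\big(1-\delta/(1-\Theta)\big)Z .
\]
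Finally, $G_{\At}(m^\A)\le m^\A$ implies $m^{\At}\le m^\A$. So the $\ell^1$ distance equals $Z-|m^{\At}|$.
\end{proof}

\subsection{Sampling from the power iterates}

Let $m^0=m$ and $m^{t+1}=G_{\At}(m^t)$. For an edge $e$ and a non-isolated $v\in V\cup\{*\}$, define
\[
q^t_e=\frac{m_e^{t+1}}{R^{\Theta^t}m_e^t},\qquad
\bar q^{\,t}(v)=\sum_{e\ni v}\frac{m_e^t}{m^t(v)}\,q_e^t=\frac{m^{t+1}(v)}{R^{\Theta^t}m^t(v)} .
\]
The weights cancel in the quotient of two consecutive iterates. This identity, together with \eqref{eq:start} and induction, gives
\begin{equation}\label{eq:q}
q_e^{t+1}=\prod_s\bar q^{\,t}(e_s)^{\theta_s},\qquad (2R)^{-\Theta^t}\le q_e^t\le1 .
\end{equation}
So the $q_e^t$ are probabilities, and we can simulate them without knowing their values.

\begin{algo}\label{alg:sample}
$\textsc{Sample}_0(v)$ draws $e\ni v$ with probability $m_e/m(v)$. $\textsc{Coin}_0(e)$ computes $q^0_e$ and returns $1$ with that probability, and $0$ otherwise. A \emph{$t$-trial at $v$} calls $e=\textsc{Sample}_t(v)$, and succeeds if $\textsc{Coin}_t(e)=1$. All calls use fresh randomness.
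\begin{itemize}
\item $\textsc{Sample}_{t+1}(v)$: repeat $t$-trials at $v$ until one succeeds, and return its edge.
\item $\textsc{Coin}_{t+1}(e)$: for $s=1,\dots,d$ in turn, repeat $t$-trials at $e_s$ until one succeeds. After the $i$-th failure at $e_s$, abort and return $0$ with probability $\theta_s/i$. If no abort occurs, return $1$.
\end{itemize}
\end{algo}

\begin{lemma}\label{lem:sample}
$\textsc{Sample}_t(v)$ returns $e\ni v$ with probability $m_e^t/m^t(v)$, and $\textsc{Coin}_t(e)$ returns $1$ with probability $q_e^t$. Both take expected time $O\big(\ell\,(3d)^t(2R)^{1/(1-\Theta)}\big)$.
\end{lemma}

\begin{proof}
We use induction on $t$. A $t$-trial at $v$ succeeds with probability $\bar q^{\,t}(v)$. Given success, its edge has law proportional to $m_e^tq_e^t$, and thus to $m_e^{t+1}$.

Consider stage $s$ of $\textsc{Coin}_{t+1}(e)$, and put $q=\bar q^{\,t}(e_s)$. By the binomial series, this stage aborts with probability
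\[
\sum_{i\ge1}(1-q)^i\,\frac{\theta_s}{i}\prod_{1\le j<i}\Big(1-\frac{\theta_s}j\Big)=1-q^{\theta_s}.
\]
By \eqref{eq:q}, the procedure returns $1$ with probability $q_e^{t+1}$.

Let $\kappa_t$ bound the expected time of both procedures for all arguments, with $\kappa_0=O(\ell)$. A sequence of $t$-trials stops no later than its first success. By \eqref{eq:q}, its expected length is at most $(2R)^{\Theta^t}$. Each trial costs at most $3\kappa_t$ in expectation, including overhead. By Wald's identity we may take $\kappa_{t+1}=3d\,(2R)^{\Theta^t}\kappa_t$. The exponents $\Theta^t$ sum to at most $1/(1-\Theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
We use the structure of Lemma~\ref{lem:update}. Given $\eps$, let $\delta=(1-\Theta)\eps/20$, and let $t_*$ be the least integer with $\Theta^{t_*}\log(2R)\le(1-\Theta)\delta$. Then $t_*=O(\log(\ell/\eps))$. By \eqref{eq:start} and contraction, $\|\log m^{t_*}-\log m^{\At}\|_\infty\le\delta$. With Lemma~\ref{lem:trim} and $m^{\At}\le m^\A$, this gives
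\begin{equation}\label{eq:close}
\|m^{t_*}-m^\A\|_1\le\tfrac3{20}\,\eps\,|m^\A| .
\end{equation}
Put $\tilde\pi(v)=m^{t_*}(v)/m^{t_*}(*)$. Normalization at most doubles the relative error in \eqref{eq:close}, so $\tilde\pi$ has the required accuracy.

By Lemma~\ref{lem:sample}, every call of level at most $t_*$ takes expected time $(\ell/\eps)^{O(1)}$. For (a), return the $s$-th vertex of $\textsc{Sample}_{t_*}(*)$. An isolated vertex has $\tilde\pi(v)=0$. For any other $v\in V\cup\{*\}$ we have
\[
m^{t_*}(v)=m(v)\prod_{t<t_*}R^{\Theta^t}\bar q^{\,t}(v).
\]
Each $\bar q^{\,t}(v)$ is at least $1/(2R)$. By Chernoff's bound, $O(R\,t_*^2\delta^{-2}\log(Nt_*))$ trials per level estimate all of them within a factor $\exp(\pm\delta/t_*)$, with high probability. This gives $m^{t_*}(v)$ and $m^{t_*}(*)$ within $\exp(\pm\delta)$, which proves (b). For (c), raise the estimate of $m^{t_*}(*)$ to the power $1-\Theta$, and use \eqref{eq:close} and Lemma~\ref{lem:mass}.
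\end{proof}

\section{The algorithm for $\rho(\Ma)=1$}\label{sec:crit}

The exponents in Theorem~\ref{thm:sub} diverge as $\Theta\to1$. At $\Theta=1$ the singular value can be determined by a tiny part of the network, and we need a different method.

\begin{theorem}\label{thm:crit}
Let $\rho(\Ma)=1$ and $\eps\in(0,1)$. There is a randomized data structure with amortized update time
\[
\exp\big(O(\eps^{-2}\log^3(\ell/\eps))\big)
\]
that, with high probability, reports $\sigma(\A)$ within a factor $1\pm\eps$ after every update. The updates may depend on the reported values.

Whenever $E\neq\emptyset$, the structure also represents a list of $(\ell/\eps)^{O(1)}$ positive vectors whose Rayleigh quotients, with high probability, have mean at least $(1-\eps)\sigma(\A)$. Any entry can be read within the same time bound. Both guarantees require that the updates do not depend on the entries read.
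\end{theorem}

Throughout this section $\Theta=1$, and $\eta$ is $\eps$ divided by a sufficiently large constant. We may enlarge $N$ so that $N\ge1/\eta$, since this does not affect the stated bounds. We then multiply all weights by $N/\eta$, so that they lie in $[N/\eta,N^3]$.

For a nonempty edge set $H$ and $y\in\RR_+^V$, write
\[
y^e=\prod_sy_{e_s}^{\theta_s},\qquad H(y)=\sum_{e\in H}\A_ey^e,\qquad F(y)_v=\sum_{e\in H,\,e\ni v}\A_ey^e,\qquad \|y\|=\sum_s\theta_s\sum_{v\in V_s}y_v .
\]
By the inequality of arithmetic and geometric means, $H(y)/\|y\|$ is at most the Rayleigh quotient of the vector $x_v=y_v^{\theta_s}$. Hence
\begin{equation}\label{eq:norm}
\|F(y)\|=H(y)\le\sigma(H)\,\|y\| .
\end{equation}
Let $y^*$ maximize $H(y)$ among the vectors whose blocks sum to one, so that $H(y^*)=\sigma(H)$. The Lagrange conditions say that $F(y^*)_v/y_v^*$ is constant on the support of each block. Outside the support, $F(y^*)$ vanishes. Summing over a block gives $F(y^*)=\sigma(H)y^*$.

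We call $\mu_e=\A_e(y^*)^e/\sigma(H)$ an \emph{optimal distribution} of $H$. It is a probability distribution with marginals $y^*$. We write $\mu(e|v)=\mu_e/y^*_v$ for $v\in e$. On the support of $\mu$,
\begin{equation}\label{eq:opt}
\A_e=\sigma(H)\prod_s\mu(e|e_s)^{\theta_s}.
\end{equation}

\subsection{Sampling kernels}

We cannot maintain the probabilities $\mu(e|v)$, but we can maintain a rough substitute for \eqref{eq:opt}.

\begin{definition}
A \emph{kernel} is a family of numbers $P_v(e)\ge N^{-3}$, defined for $v\in e$, with $\sum_{e\ni v}P_v(e)\le1$ for all $v$. It has \emph{quality} $C\ge1$ for $H$ if
\[
\A_e\le C\sigma(H)\prod_sP_{e_s}(e)^{\theta_s}\qquad\text{for all }e\in H .
\]
\end{definition}

\begin{lemma}\label{lem:kernel}
For a batch of capacity $n$, a kernel of quality $O(1)$ can be maintained deterministically in total time $n\ell^{O(1)}$. Its entries are at least $1/(2N)$, and it changes only $O(\ell)$ times.
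\end{lemma}

\begin{proof}
Let $H$ be the batch and $\sigma=\sigma(H)$. To compute a kernel, we damp $F$ as in \cite{AT}. Put $\gamma=1-1/\ell$. On the non-isolated vertices, $y\mapsto F(y)^\gamma$ contracts the logarithmic distance of Lemma~\ref{lem:mass} by the factor $\gamma$. Starting from $\one$, after $O(\ell\log\ell)$ iterations we obtain $y$ with
\[
\tfrac12y^{1/\gamma}\le F(y)\le2y^{1/\gamma}.
\]
By \eqref{eq:norm} and H\"older's inequality, $\|y^{1/\gamma}\|\le2\sigma\|y^{1/\gamma}\|^\gamma N^{1-\gamma}$, and so $\|y^{1/\gamma}\|\le(2\sigma)^\ell N$. It follows that
\[
F(y)_v/y_v\le2\big(y_v^{1/\gamma}\big)^{1/\ell}\le4\sigma(N/\theta_{\min})^{1/\ell}=O(\sigma).
\]
Therefore $P_v(e)=\A_ey^e/(2F(y)_v)+1/(2N)$ has quality $O(1)$.

This kernel keeps constant quality as long as $\sigma$ falls by only a constant factor. To monitor $\sigma$, let $y^{(0)}=\one$, and let $y^{(t+1)}$ be $F(y^{(t)})$ with its positive entries rounded down to powers of two. Since $\one\ge y^*$, we have $\sigma^\ell\le\|F^\ell(\one)\|\le\sigma^\ell N$. Hence $\|y^{(\ell)}\|^{1/\ell}\in[\sigma/2,2\sigma]$. Under deletions, the entries of $y^{(1)},\dots,y^{(\ell)}$ only decrease, and each takes $O(\ell^2)$ values. Propagating every change along the incident edges costs $n\ell^{O(1)}$ in total. We recompute the kernel whenever $\|y^{(\ell)}\|^{1/\ell}$ has halved since the last computation. This happens $O(\ell)$ times.
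\end{proof}

Put $H_j=E_1\cup\dots\cup E_j$. Dividing the kernels of $E_1,\dots,E_j$ by $\ell$ gives a kernel for $H_j$ of quality $C=O(\ell)$. We fix this value of $C$ from now on.

\subsection{A sampled power method}

Define
\[
Q=\ell/\eta,\qquad h=\log Q,\qquad r=\lceil h/\eta\rceil,\qquad L=r^2\ell .
\]
A sample size $K=Q^{O(1)}$ will be chosen in Lemma~\ref{lem:step}. Fix a kernel $P$ and a nonempty set $T\subseteq V$. A draw from $P_w$ returns $e\ni w$ with probability $P_w(e)$, and returns nothing with the remaining probability.

\begin{algo}\label{alg:power}
The input is an edge set $H$ on which $P$ is defined. Start from $y=\one$ and perform $\ell$ rounds. A round consists of $r$ \emph{linear steps}, then $r^2$ \emph{power steps}, and then a \emph{reset}.
\begin{itemize}
\item In a step, define for $e\in H$
\[
g(e)=\sum_s\theta_sP_{e_s}(e)\,y_{e_s}\quad\text{(linear step)},\qquad g(e)=\A_ey^e\quad\text{(power step)}.
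\]
For each $w\in V$, make $K$ independent draws from $P_w$. Let $X_w$ be the average of $g(e)/P_w(e)$ over these draws, where a draw that is not an edge of $H$ contributes zero. The new value $y'_w$ is $\max\{1,X_w\}$, rounded down to an integer power of $\exp(\eta)$.
\item A reset sets $y_w=1$ for every $w\notin T$.
\end{itemize}
The output is $\hat\sigma=\|y\one_T\|^{1/L}$, where $y\one_T$ is the final vector with its entries outside $T$ replaced by zero.
\end{algo}

For fixed draws, all computed values are nondecreasing in $H$. A step multiplies the largest entry by at most $N^6$, and there are at most $2L$ steps. So, with $B=12L\log N=Q^{O(1)}$, we always have
\begin{equation}\label{eq:range}
1\le y_w\le\exp(B),\qquad g(e)/P_w(e)\le\exp(B).
\end{equation}
The resets make the algorithm local: the output depends only on entries reached from $T$ by at most $r+r^2$ sampled edges. We first show that the output is not too large.

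\begin{lemma}\label{lem:upper}
Let $H\ne\emptyset$, and let $\Gamma$ be the geometric mean of $H(y)/\|y\|$ over the inputs $y$ of the $L$ power steps. Then $\Gamma\le\sigma(H)$, and for all $x\ge0$,
\[
\Pr\big[\hat\sigma>\exp(3\eta+x)\,\Gamma\big]\le\exp(-Lx).
\]
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:norm}. Given the input $y$ of a step, $\EE\|y'\|\le\|\one\|+\sum_{e\in H}g(e)$. For a linear step this is at most $2\|y\|$. For a power step it is at most $(1+\eta)H(y)$, because $H(y)\ge N/\eta$. A reset does not increase the norm. Hence the norm, divided by the product of the preceding factors $2$ and $(1+\eta)H(y)/\|y\|$, is a supermartingale. Therefore
\[
\EE\big[(\hat\sigma/\Gamma)^L\big]\le N\,2^{r\ell}(1+\eta)^L\le\exp(3\eta L).
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Growth in spite of the resets}

\begin{definition}
A nonempty edge set $H$ is \emph{anchored} if $P$ has quality $C$ for $H$, and some optimal distribution $\mu$ of $H$ gives mass at least $1/Q$ to the edges that have all their vertices in $T$.
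\end{definition}

In the next two lemmas, $H$ is anchored, $\mu$ is such a distribution with marginals $y^*$, and $\sigma=\sigma(H)$. A \emph{$\theta$-random vertex} of $e$ is $e_s$ with probability $\theta_s$, the index $s$ being chosen independently of everything else. We measure progress by $\xi_v(y)=\log(y_v/y_v^*)$, for $v$ in the support of $y^*$.

\begin{lemma}\label{lem:step}
For a suitable $K=Q^{O(1)}$ the following holds. Fix the input $y$ of a step. Let $(w,e,v)$ be a random triple, independent of the draws, such that $w,v\in e$ and the law of $e$ is at most $Q\mu$. Let $\phi(e|w)$ be the conditional law of $e$ given $w$, and let
\[
\Delta=\EE\log\frac{\phi(e|w)}{\mu(e|w)} .
\]
\begin{enumerate}
\item[(i)] In a linear step, $\EE\,\xi_w(y')\ge\EE\,\xi_v(y)-O(h)$.
\item[(ii)] In a power step, if $v$ is a $\theta$-random vertex of $e$ given $(w,e)$, then
\[
\EE\,\xi_w(y')\ge\EE\,\xi_v(y)+\log\sigma-\Delta-2\eta .
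\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Comparison with the kernel.} Let $a$ be the law of $w$, and set
\[
U=\max_{u\in e}\frac{\mu(e|u)}{P_u(e)},\qquad W=\sum_{u\in e}\frac{P_u(e)}{\mu(e|u)},\qquad Y=\frac{y_w^*}{a_w}.
\]
Under $\mu$, the mean of $W$ is at most $\sum_uy_u^*=d$. Hence $\EE W\le dQ$. Also $\EE Y\le d$. Equation \eqref{eq:opt} and the quality of $P$ give
\[
\prod_s\Big(\frac{\mu(e|e_s)}{P_{e_s}(e)}\Big)^{\theta_s}\le C,\qquad\text{and so}\qquad U\le\big(C(1+W)\big)^{1/\theta_{\min}}.
\]
The pair $(w,e)$ has probability at most $Q\mu_e$, so $\phi(e|w)/\mu(e|w)\le QY$. By Jensen's inequality,
\begin{equation}\label{eq:moments}
\Delta\le\log(dQ)=O(h),\qquad\EE\log U\le O(h).
\end{equation}
Furthermore, $\phi(e|w)/P_w(e)\le QYU$. Put $\delta=\eta/(3B+3)$. Markov's inequality for $Y$ and $W$ shows that
\[
\Pr\big[\phi(e|w)>JP_w(e)\big]\le\delta,\qquad\text{where}\quad
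J=\frac{2dQ}\delta\Big(C\Big(1+\frac{2dQ}{\delta}\Big)\Big)^{1/\theta_{\min}}.
\]
We take $K=\lceil J/\delta^2\rceil=Q^{O(1)}$.

\emph{The sampling error.} Fix $w$, and abbreviate $\phi(e)=\phi(e|w)$. Call an edge good if $0<\phi(e)\le JP_w(e)$, and let $\delta_w$ be the $\phi$-mass of the other edges. Then $\EE\delta_w\le\delta$. If the $i$-th draw at $w$ is a good edge $e^i$, put $b_i=\phi(e^i)/(KP_w(e^i))$. Otherwise put $b_i=0$. The sum $b=\sum_ib_i$ has mean $1-\delta_w$ and variance at most $J/K\le\delta^2$. Thus $\EE|1-b|\le\delta_w+\delta$.

The log-sum inequality, the bound $-b\log b\le1-b$, and \eqref{eq:range} give
\[
\sum_{i:\,b_i>0}b_i\log\frac{g(e^i)}{\phi(e^i)}\le b\log\frac{X_w}b\le\log\max\{1,X_w\}+(B+1)|1-b| ,
\]
where the middle term is zero if $b=0$. The mean of the left side is the sum of $\phi(e)\log(g(e)/\phi(e))$ over the good edges. Every other edge in the support of $\phi$ has $\phi(e)\ge P_w(e)$, so these edges would add at most $B\delta_w$ to the sum. Rounding loses at most $\eta$. Averaging over $w$, we get
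\[
\EE\log y_w'\ge\EE\log\frac{g(e)}{\phi(e|w)}-3(B+1)\delta-\eta .
\]
Subtracting $\EE\log y_w^*$ from both sides gives
\begin{equation}\label{eq:step}
\EE\,\xi_w(y')\ge\EE\log\frac{g(e)}{\mu_e}-\Delta-2\eta .
\end{equation}

\emph{The two kinds of step.} In a linear step, $g(e)\ge\theta_{\min}P_v(e)y_v$. Hence $\log(g(e)/\mu_e)\ge\xi_v(y)+\log\theta_{\min}-\log U$, and (i) follows from \eqref{eq:moments} and \eqref{eq:step}. In a power step, $\log(g(e)/\mu_e)=\log\sigma+\sum_s\theta_s\xi_{e_s}(y)$, which gives (ii).
\end{proof}

We now find a nearly optimal distribution that lies fewer than $r$ steps from $T$. The linear steps carry the iterate from $T$ to this distribution. The power steps let it grow there and then bring it back.

\begin{lemma}\label{lem:growth}
If $H$ is anchored, then $\hat\sigma\ge\exp(-O(\eta))\,\sigma(H)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
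Define a Markov chain $e^0,w^0,e^1,w^1,\dots$ as follows. The edge $e^0$ has law $\mu$, conditioned on having all its vertices in $T$. The vertex $w^t$ is a $\theta$-random vertex of $e^t$. The edge $e^{t+1}$ has law $\mu(\cdot|w^t)$. Let $\nu^t$ and $a^t$ be the laws of $e^t$ and $w^t$. The laws $\mu$ and $a_v^*=\theta_sy_v^*$, $v\in V_s$, are stationary. Since $\nu^0\le Q\mu$, we have $\nu^t\le Q\mu$ and $a^t\le Qa^*$ for all $t$.

The relative entropies $D_t=\KL(\nu^t\|\mu)$ therefore lie in $[0,h]$. So some $\tau<r$ satisfies $D_\tau-D_{\tau+1}\le h/r\le\eta$. Consider the quantity $\Delta$ of Lemma~\ref{lem:step} for the pair $(w^\tau,e^\tau)$. By the chain rule for relative entropy and the data processing inequality,
\begin{equation}\label{eq:hold}
\Delta=D_\tau-\KL(a^\tau\|a^*)\le D_\tau-D_{\tau+1}\le\eta .
\end{equation}

Let $\Xi_t(y)=\sum_va_v^t\,\xi_v(y)$. We apply Lemma~\ref{lem:step} to the successive steps of one round, each time conditionally on the input of the step.
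\begin{enumerate}
\item In the linear steps $t=1,\dots,\tau$, use the triple $(w^t,e^t,w^{t-1})$. This gives $\EE\,\Xi_t(y')\ge\Xi_{t-1}(y)-O(h)$.
\item In the remaining linear steps, use $(w^\tau,e^\tau,w^\tau)$. This gives $\EE\,\Xi_\tau(y')\ge\Xi_\tau(y)-O(h)$.
\item In the first $r^2-\tau$ power steps, use $(w^\tau,e^\tau,v)$, where $v$ is a new $\theta$-random vertex of $e^\tau$. The law of $v$ is $a^\tau$. By \eqref{eq:hold}, $\EE\,\Xi_\tau(y')\ge\Xi_\tau(y)+\log\sigma-3\eta$.
\item In the last $\tau$ power steps, use $(w^t,e^{t+1},w^{t+1})$ for $t=\tau-1,\dots,0$. Here $\Delta=0$, so $\EE\,\Xi_t(y')\ge\Xi_{t+1}(y)+\log\sigma-2\eta$.
\end{enumerate}
The reset does not change $\Xi_0$, because $a^0$ is supported on $T$. Since $hr\le\eta r^2$, a round increases the mean of $\Xi_0$ by at least $r^2(\log\sigma-O(\eta))$.

At the start, $\Xi_0(\one)\ge0$. At the end, Jensen's inequality and $a^0\le Qa^*$ give $\Xi_0(y)\le\log(Q\|y\one_T\|)=h+L\log\hat\sigma$. Hence $\EE\log(\hat\sigma/\sigma)\ge-O(\eta)$. By Lemma~\ref{lem:upper}, the positive part of $\log(\hat\sigma/\sigma)$ has mean at most $3\eta+1/L\le4\eta$. So its negative part has mean $O(\eta)$, and Markov's inequality applies.
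\end{proof}

\subsection{The data structure}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
\emph{Construction.} We maintain the batches and their kernels. A new \emph{epoch} of $E_j$ begins when $E_j$ is created, and whenever the kernel of one of $E_1,\dots,E_j$ changes. During an epoch, $H_j$ only loses edges, and its kernel $P$ is fixed and has quality $C$. Let $T$ be the set of vertices of $E_j$ at the start of the epoch.

A \emph{detector} consists of $O(\ell)$ independent runs of Algorithm~\ref{alg:power} on the current set $H_j$, each with its draws fixed once and for all. Its value is the largest of their outputs. Let $\omega_j$ be the maximum of $\sigma(H)$ over the anchored subsets $H$ of $H_j$, or zero if there are none. During an epoch, $\omega_j$ does not increase. We apply Lemma~\ref{lem:upper} to $H_j$, and Lemma~\ref{lem:growth} to a maximizing subset, using the monotonicity of the output in $H$. For a suitable constant $c_0$ and any fixed nonempty $H_j$, this gives, with high probability,
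\begin{equation}\label{eq:detector}
\exp(-c_0\eta)\,\omega_j\le\text{value}\le\exp(c_0\eta)\,\Gamma\le\exp(c_0\eta)\,\sigma(H_j).
\end{equation}
Here $\Gamma$ belongs to a run with the largest output.

Each batch keeps one detector and a number $z_j$, which is set to $N^4\ge\sigma(\A)$ at the start of every epoch. As long as the value of the detector is below $\exp(-c_0\eta)z_j$, the detector \emph{fires}: we multiply $z_j$ by $\exp(-\eta)$ and replace the detector by an independent one. If $z_j$ falls below $1$, or if $E_j$ is empty, we set $z_j=0$ and drop the detector for the rest of the epoch. We report $\max_jz_j$, with the scaling of the weights undone.

\emph{Accuracy.} Assume for now that \eqref{eq:detector} holds for every detector throughout its life, and let $E\neq\emptyset$. When no detector fires, every $z_j$ is at most $\exp(2c_0\eta)\sigma(\A)$. A detector can fire only if $z_j>\omega_j$. Since $\omega_j$ does not increase, and is either zero or at least $N/\eta$, we always have $z_j\ge\exp(-\eta)\omega_j$ when $E_j\neq\emptyset$.

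For each nonempty $H_j$, choose an optimal distribution $\mu^j$. Evaluating $H_{j-1}$ at its marginals shows that
\[
\sigma(H_{j-1})\ge\big(1-\mu^j(E_j)\big)\,\sigma(H_j).
\]
Take the largest $j$ with $\mu^j(E_j)\ge1/Q$. Such an index exists, because the first nonempty batch has $\mu^j(E_j)=1$. Then $H_j$ is anchored, and
\[
\omega_j=\sigma(H_j)\ge(1-1/Q)^\ell\sigma(\A)\ge(1-\eta)\sigma(\A).
\]
So the reported value is within a factor $\exp(O(\eta))$ of $\sigma(\A)$.

\emph{Adaptive updates.} An epoch uses $O(\ell/\eta)$ detectors, so $N^{O(1)}$ detectors are created in all. Number them in order of creation. Single out one of them, and fix all other randomness, including that used to choose the updates. Consider the hypothetical execution in which this detector never fires. A detector affects the reports only by firing. So in this execution its kernel, its set $T$ and all updates are independent of its draws. By a union bound over at most $N$ updates, it satisfies \eqref{eq:detector} throughout, with high probability. The real execution agrees with the hypothetical one up to and including the moment at which the detector fires and is discarded. A union bound over the detectors justifies our assumption.

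\emph{Running time.} View a run of Algorithm~\ref{alg:power} as a circuit, with one gate for each step and vertex. A gate reads at most $dK$ gates of the preceding step. We build only the gates, and make only the draws, on which the output depends. At a reset, the entries outside $T$ are constants. Tracing back from $T$ at each of the $\ell$ resets therefore yields $|T|\,\ell\,(dK)^{O(r^2)}$ gates.

Every edge keeps a list of the gates that drew it. When it is deleted, we re-evaluate these gates and propagate the changes in the order of the steps. Gate values only decrease. By \eqref{eq:range}, each changes at most $B/\eta$ times. Thus a run costs $|T|\,Q^{O(r^2)}$ over its whole life, and an epoch of a batch of capacity $n$ costs $nQ^{O(r^2)}$.

A change in the kernel of a batch of capacity $n$ starts epochs of total capacity less than $2n$. By Lemma~\ref{lem:kernel}, the epochs started during the first $i$ updates have total capacity $O(i\ell^2)$. The amortized time is therefore $Q^{O(r^2)}=\exp(O(h^3/\eta^2))$.

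\emph{The vectors.} Take $j$ with the largest $z_j$, and a run with the largest output in its detector. By \eqref{eq:detector},
\[
\Gamma\ge\exp(-2c_0\eta)z_j\ge\exp(-O(\eta))\,\sigma(\A).
\]
The list consists of the vectors $x_v=y_v^{\theta_s}$, where $y$ ranges over the inputs of the $L$ power steps of this run. Their Rayleigh quotients for $\A$ are at least $H_j(y)/\|y\|$, so their mean is at least $\Gamma$. To read an entry, we evaluate its gate recursively back to the preceding reset. Missing draws are made as needed and recorded. This takes time $Q^{O(r^2)}$.
\end{proof}

\section{Consequences and limits}\label{sec:limits}

\subsection{Hypergraphs and matrix norms}

The $p$-spectral radius of a weighted $d$-uniform hypergraph is the maximum of $\sum_e\A_e\prod_{v\in e}x_v$ over $x\ge0$ with $\|x\|_p=1$, up to a conventional constant. For $p=d$ it is the eigenvalue that belongs to the $H$-eigenvector centrality \cite{Ben}.

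\begin{corollary}
Fix $d\le p<\infty$. Under insertions and deletions of hyperedges with weights in $[1,N]$, the $p$-spectral radius of a $d$-uniform hypergraph can be approximated within a factor $1\pm\eps$ with high probability. The bounds of Theorem~\ref{thm:sub} apply if $p>d$, and those of Theorem~\ref{thm:crit} if $p=d$. For fixed $1<q\le p<\infty$, the same holds for the $p\to q$ norm of a nonnegative matrix under entry updates, according as $q<p$ or $q=p$.
\end{corollary}

\begin{proof}
Take $d$ copies of the vertex set, insert all $d!$ orderings of each hyperedge, and let $\theta_s=1/p$. The function $\sum_e\A_e\prod_sy_{e_s}^{1/p}$ is concave and invariant under permutations of the blocks of $y$. Among the vectors whose blocks sum to one, it therefore has a maximizer with equal blocks. So $\sigma(\A)$ is $d!$ times the maximum above. For matrices, take $d=2$, $\theta_1=1-1/q$ and $\theta_2=1/p$. Then $\sigma(\A)$ is the $p\to q$ norm, by duality.
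\end{proof}

\subsection{The cost of entrywise accuracy}

Theorem~\ref{thm:sub} allows large relative errors on vertices of small total share. We show that this is unavoidable under the \emph{online matrix-vector} (OMv) conjecture \cite{HKNS}. An algorithm for OMv receives a Boolean $n\times n$ matrix and then $n$ Boolean vectors, and must output each Boolean product before it sees the next vector. The conjecture states that, for every constant $\gamma>0$, no algorithm does so in total time $O(n^{3-\gamma})$ with error probability at most $1/3$.

\begin{theorem}\label{thm:lower}
Let $\rho(\Ma)<1$, and assume the OMv conjecture. There is $\gamma>0$ such that no data structure supports both updates and the following queries, correctly with high probability, in amortized time $O(N^\gamma)$: given two vertices of $V_1$ whose MD-HITS scores differ by a factor of at least two, name the one with the larger score.
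\end{theorem}

\begin{proof}
Place the rows of the Boolean matrix in $V_1$ and its columns in $V_2$. For each nonzero entry, insert a \emph{unit edge} of weight one through its row and column. All other vertices that we use are private, meaning that they lie in a single edge. Let $X$ be a large constant power of $n$. When a vector arrives, we \emph{activate} each column in its support by inserting an edge of weight $X^{1-\Theta}$ through that column. These edges are deleted before the next vector arrives. Put $\beta=\theta_2/(1-\Theta+\theta_2)$. We also keep one isolated \emph{reference edge} of weight $X^{\beta(1-\Theta^2)/2}$.

Let $m=m^\A$. The reference edge has mass $X^{\beta(1+\Theta)/2}$. An activating edge satisfies $m_e\ge X^{1-\Theta}m_e^\Theta$, so it has mass at least $X$. A unit edge through an active column then satisfies $m_e\ge X^{\theta_2}m_e^{\Theta-\theta_2}$. Hence a row that meets an active column has mass at least $X^\beta$.

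In the following upper bounds, the exponents $O(1)$ do not depend on $X$. The weights sum to at most $3n^2X^{1-\Theta}$, so $|m|\le n^{O(1)}X$ by Lemma~\ref{lem:mass}. The largest mass $a$ of a unit edge satisfies $a\le(na)^{\Theta-\theta_2}|m|^{\theta_2}$, whence $a\le n^{O(1)}X^\beta$. A unit edge through an inactive column has mass at most $(na)^\Theta$. So a row that meets no active column has mass at most $n^{O(1)}X^{\beta\Theta}$.

Scores in $V_1$ are proportional to $m(v)^{\theta_1}$. If $X$ is a large enough power of $n$, the score of every row thus differs by a factor of at least two from that of the reference vertex in $V_1$. Comparing the two gives the corresponding entry of the product. This remains true if the weights are rounded up to integers. The whole instance takes $O(n^2)$ updates and queries, and $N=n^{O(1)}$. If $\gamma$ is so small that $N^\gamma\le\sqrt n$, we contradict the conjecture.
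\end{proof}

Every edge has $m^\A$-mass at least one, so all positive shares are at least $N^{-O(1)}$. Queries of type (b) with $\eps=N^{-O(1)}$ would therefore answer these comparisons. Under the same conjecture, the polynomial dependence on $1/\eps$ in Theorem~\ref{thm:sub} cannot be made polylogarithmic.

\section{Conclusions}

The condition $\rho(\Ma)<1$ was introduced to make MD-HITS unique on every network. We have shown that it also makes the model maintainable, in $\ell^1$, at polylogarithmic cost per update and query. At $\rho(\Ma)=1$, the dominant singular value can still be maintained to any fixed accuracy in subpolynomial time.

These results are asymptotic, and we have not implemented the algorithms. The updates of \S\ref{sec:sub} are simple, but our bound on the query time has a high degree, and the bound of \S\ref{sec:crit} is far from practical. We do not know whether polylogarithmic time is possible for tensors at $\rho(\Ma)=1$, or whether the update bounds can be made worst-case. We also leave open the additive approximation of the scores in the maximum-norm normalization of \cite{AT}, which is covered neither by Theorem~\ref{thm:sub} nor by Theorem~\ref{thm:lower}.

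\end{document}
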